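\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Algorithm}{Algorithm}
\newcommand{\BR}{\mathbb R}
\newcommand{\BE}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\supp}{supp}

\title{\bf Ranking Models using Data Depth:\\
a Counterexample, and a Short Proof\\ of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majumdar and Chatterjee score a candidate model by its $e$-value, the mean depth
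of its estimate in the sampling distribution of the full model estimate. Their
main theorem says that $e$-values decrease strictly along an increasing chain of
correct models, and are smaller still for incorrect models. At this strength the
theorem is false. Whatever depth is used, it fails in Gaussian linear regression
with two sufficiently correlated predictors. We give one short proof, consisting
of a uniform bound and the Pythagorean identity, for two corrected forms. The
first keeps the original $e$-values and assumes a diagonal limiting scatter
matrix. No other matrix works for all depths and all chains. The second gives the
whole conclusion for every scatter matrix, after an adjustment of the submodel
estimates that needs no further model fit. We also find the level of collinearity
at which the original selection rule breaks down.
\end{abstract}

\section{Introduction}

An analysis based on the linear model
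\begin{equation}\label{eq:lm}
Y=X\beta+\epsilon,\qquad X\in\BR^{n\times p},
\end{equation}
often has to decide which entries of $\beta$ are non-zero. Two classical devices
avoid fitting all $2^p$ submodels. One approximates the estimate of a submodel
from the full fit and its covariance matrix \citep{LS78,CW90}. The other compares
the full model only with the $p$ models that omit a single predictor
\citep{NBK88,BFH18}.

\citet{MC17}, cited below as MC, proposed a method with both features that applies
far beyond \eqref{eq:lm}. They estimate a submodel $\cM$ by overwriting the
omitted entries of the full estimate $\hat\beta$ with zeros. This
\emph{plug-in estimate} $\hat\beta_{\cM}$ is scored by the $e$-value
$e_n(\cM)=\BE D(\hat\beta_{\cM},[\hat\beta])$, where $D$ is a data depth and
$[\hat\beta]$ is the law of $\hat\beta$. Their main result, MC Theorem 4.3,
concerns correct nested models $\cM_{1n}\prec\dots\prec\cM_{kn}$ and incorrect
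models $\cM_{k+1,n},\dots,\cM_{Kn}$. It asserts that for all large $n$,
\begin{equation}\label{eq:rank}
e_n(\cM_{1n})>\dots>e_n(\cM_{kn})>\max_{k<i\le K}e_n(\cM_{in}).
\end{equation}
The assertion reappears in Theorem 5.1 of \citet{MC22}, and is quoted by
\citet{MBMC18}. We know of no earlier correction.

\paragraph{Our results}
Our aim was a simpler proof of \eqref{eq:rank} at full strength. That aim cannot
be met, as the two-predictor illustration in the introduction of MC already shows.

\begin{Example}\label{ex:counter}
In \eqref{eq:lm} take $p=2$, true coefficients $\beta_0=(5,0)^T$, independent
standard normal errors, and
$X^TX=n\bigl(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\bigr)$. The least
squares estimate has law $\cN(\beta_0,(X^TX)^{-1})$. With respect to this law, a
point at Mahalanobis distance $r$ from $\beta_0$ has halfspace depth $\Phi(-r)$.

Let $Z_1,Z_2,Z_3$ be independent standard normal variables. The squared distance
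of $\hat\beta$ is distributed as $Z_1^2+Z_2^2$. The plug-in estimate of the true
model is $(\hat\beta_1,0)^T$. Its squared distance is $n(\hat\beta_1-5)^2$, which
is distributed as $Z_1^2/(1-\rho^2)$. The two $e$-values are therefore the Gaussian
measures of a circular cone and of a planar wedge:
\begin{align*}
e_n(\cM_{\rm full})&=P\Bigl(Z_3>\sqrt{Z_1^2+Z_2^2}\Bigr)
 =\frac{1-\cos(\pi/4)}{2}\approx0.146,\\
e_n(\cM_{\rm true})&=P\Bigl(Z_3>\frac{|Z_1|}{\sqrt{1-\rho^2}}\Bigr)
 =\frac1\pi\arctan\sqrt{1-\rho^2}.
\end{align*}
At $\rho=0.9$ the second value is less than $\sqrt{0.19}/\pi<0.139$. So the order
claimed in \eqref{eq:rank} is reversed for every $n\ge2$.
\end{Example}

We prove the following in its place. Here $V$ is the limiting scatter matrix of the
full model estimate.
\begin{enumerate}
\item For plug-in estimates, the last inequality in \eqref{eq:rank} holds for every
$V$, and the whole chain holds when $V$ is diagonal (Theorem~\ref{thm:rank}(b)).
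\item If submodels are estimated by projecting in the Mahalanobis metric, the whole
chain holds for every $V$ (Theorem~\ref{thm:rank}(a)).
\item Some such change is necessary. With plug-in estimates, every depth fails for
some $V$, and every non-diagonal $V$ fails for some depth
(Theorem~\ref{thm:sharp}).
\end{enumerate}
For models that change with $n$, the definition of an incorrect model also needs a
small repair, given in Section~\ref{sec:models}.

The second result justifies the following variant of Algorithm 1 of MC. It uses a
consistent estimate $V_n$ of $V$, which is already among their assumptions.

\begin{Algorithm}[Best subset selection using adjusted $e$-values]\label{alg}
\leavevmode
\begin{enumerate}
\item Fit the full model, and put $e_*=\BE D(\hat\beta,[\hat\beta])$.
\item For $j=1,\dots,p$, with $u_j$ the $j$th standard basis vector, put
\[
\hat\beta_{-j}=\hat\beta-\frac{\hat\beta_j}{(V_n)_{jj}}\,V_nu_j,
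\qquad e_{-j}=\BE D(\hat\beta_{-j},[\hat\beta]).
\]
\item Return $\{j:e_{-j}<e_*\}$.
\end{enumerate}
\end{Algorithm}

Two ingredients of our proof are old. An affine invariant depth at an elliptical law
is a function of Mahalanobis distance \citep{LiuSingh93,ZS00b}. The idea of
combining this with the fact that deleting coordinates shortens a vector is due to
MC. Their argument passes through auxiliary zero-centered models, iterated marginal
expectations and a random affine change of variables, and it calls on a separate
theorem stated under a fourth moment condition. We compare the two estimates at
the same sample point, which removes the first three steps, and we need no moments.

\paragraph{Structure of paper}
Section~\ref{sec:prelim} sets out the assumptions, and Section~\ref{sec:evalues}
defines both kinds of $e$-value. Section~\ref{sec:theory} states the results, and
Section~\ref{sec:concl} records their limits. The appendix contains the proofs,
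which use no result of MC. Its first two proofs make up the entire argument for the
corrected theorem.

\paragraph{Notations}
We write $[Y]$ for the law of $Y$, $\leadsto$ for weak convergence, and $\Phi$ for
the standard normal distribution function. For positive definite $W$ we put
$\|x\|_W^2=x^TW^{-1}x$, and call $x$ and $y$ \emph{$W$-orthogonal} if
$x^TW^{-1}y=0$. The Euclidean norm is $\|x\|$. For $\cS\subseteq\{1,\dots,p\}$, the
subspace $\BR^{\cS}\subseteq\BR^p$ consists of the vectors that vanish outside
$\cS$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Method of estimation}
The dimension $p$ is fixed. The true parameter $\theta_{0n}\in\BR^p$ may depend on
$n$, and $\hat\theta_{*n}$ is its estimate in the full model. How this estimate is
computed plays no role. As in MC, we assume the following.
\begin{enumerate}
\item[(A1)] For some $a_n\uparrow\infty$ we have
$T_n:=a_n(\hat\theta_{*n}-\theta_{0n})\leadsto T=V^{1/2}Z$, where $V$ is positive
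definite and $Z$ has a density of the form $g(\|z\|^2)$.
\item[(A2)] There are positive definite matrices $V_n$, possibly random, that
converge to $V$ in probability.
\end{enumerate}
We need neither continuity nor monotonicity of $g$.

\subsection{Characterization of models}\label{sec:models}
A model $\cM_n$ consists of a set $\cS_n\subseteq\{1,\dots,p\}$ of free indices and
constants $C_{nj}$ for $j\notin\cS_n$. Its affine space and its discrepancy from the
truth are
\[
L_n=\{\theta\in\BR^p:\theta_j=C_{nj}\text{ for all }j\notin\cS_n\},\qquad
\delta_n=\sum_{j\notin\cS_n}|C_{nj}-\theta_{0nj}|.
\]
In the full model $\cM_*$ all indices are free.

\begin{Definition}
A model is \emph{strictly adequate} if $\delta_n=0$ for all $n$, and
\emph{separated} if $a_n\delta_n\to\infty$. We write $\cM_{1n}\prec\cM_{2n}$ if
$\cS_{1n}\subsetneq\cS_{2n}$ and the two models have the same constants outside
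$\cS_{2n}$.
\end{Definition}

The incorrect models of MC are the \emph{inadequate} ones, those with
$\delta_n\not\to0$. When the model and the true parameter do not depend on $n$,
inadequate and separated mean the same thing. This is the setting of their selection
algorithm and of \citet{MC22}. For general sequences $\delta_n\not\to0$ is too weak.
An inadequate sequence can coincide with $\cM_{1n}$ at every odd $n$, and then
\eqref{eq:rank} fails at those $n$. Separation excludes this. It covers every model
with $\liminf\delta_n>0$, and also allows $\delta_n$ to vanish slowly.

\subsection{Depth functions}
Let $\cG$ be a class of laws on $\BR^p$ that contains $[T]$ and every
$[\hat\theta_{*n}]$, and is closed under non-singular affine maps. A depth is a map
$D:\BR^p\times\cG\to[0,\infty)$, measurable in its first argument
\citep[see][]{ZS00a}. We use these conditions.
\begin{enumerate}
\item[(B1)] $D(Ax+b,[AY+b])=D(x,[Y])$ for $[Y]\in\cG$, non-singular $A$, and
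$x,b\in\BR^p$.
\item[(B2)] $D(\cdot,[T])$ is continuous.
\item[(B3)] If $G_n\in\cG$ and $G_n\leadsto[T]$, then
$\sup_x|D(x,G_n)-D(x,[T])|\to0$.
\item[(B4)] $D(x,[T])\to0$ as $\|x\|\to\infty$.
\item[(B5)] For $x\ne0$, the map $t\mapsto D(tx,[T])$ is strictly decreasing on
$[0,\infty)$.
\end{enumerate}
These follow from the conditions with the same labels in MC. Those ask for H\"older
continuity in (B2), and are imposed throughout $\cG$, with (B5) at the symmetric
laws.

\begin{Example}\label{ex:depths}
Let $\cG$ be the non-singular Gaussian laws, and put
$D(x,\cN(\mu,\Sigma))=h(\|x-\mu\|_\Sigma)$, where $h$ is Lipschitz and decreases
strictly to $0$. The conditions then hold in the stronger form of MC. Only (B3)
needs comment. Weak convergence within $\cG$ implies convergence of $(\mu,\Sigma)$,
so the depths converge uniformly on compact sets and are uniformly small outside a
large ball. The choices $h(r)=1/(1+r^2)$, $h(r)=\Phi(-r)$ and
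$h(r)=1/(1+r/\Phi^{-1}(3/4))$ give the Mahalanobis, halfspace and projection depths.
\end{Example}

MC take $\cG$ to be the class of all laws, and \citet{MC22} take all non-degenerate
laws. We allow smaller classes for the following reason.

\begin{Proposition}\label{prop:empty}
Let $\cG$ be the class of all laws not concentrated on a hyperplane. No depth on
$\cG$ satisfies (B1), satisfies (B2) and (B3) with every $G\in\cG$ in place of
$[T]$, and satisfies (B5) at $\cN(0,I_p)$.
\end{Proposition}

Read literally, then, MC Theorem 4.3 applies to no depth at all. We do not count this
as a proof of it. When we call the theorem false, we mean that for $p\ge2$ it fails
for every depth that meets the conditions on a class containing the non-singular
Gaussian laws.

\section{The $e$-values methodology}\label{sec:evalues}

Let $W_n$ be positive definite matrices, possibly random, that converge in
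probability to a non-random positive definite $W$. We estimate the parameter of
$\cM_n$ by the point $\hat\theta_{mn}$ of $L_n$ nearest to $\hat\theta_{*n}$ in the
norm $\|\cdot\|_{W_n}$, and define
\begin{equation}
e_n(\cM_n)=\BE D(\hat\theta_{mn},[\hat\theta_{*n}]).
\end{equation}
Two choices of $W_n$ matter.
\begin{itemize}
\item \emph{Plug-in $e$-values} have $W_n=I_p$. The estimate agrees with
$\hat\theta_{*n}$ on $\cS_n$ and with the constants $C_{nj}$ elsewhere. These are
exactly the $e$-values of MC.
\item \emph{Adjusted $e$-values} have $W_n=V_n$. The estimate is the reduced model
approximation of \citet{LS78} and \citet{CW90}. In \eqref{eq:lm}, with $V_n$
proportional to $(X^TX)^{-1}$, it is the least squares estimate in the submodel.
\end{itemize}
The vector $V_nu_j$ is $V_n$-orthogonal to the hyperplane $\{\theta_j=0\}$. Hence the
adjusted estimate for that hyperplane is the one in Algorithm~\ref{alg}.

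We write $\Pi^W_{\cS}$ for the $W$-orthogonal projection onto $\BR^{\cS}$. It is zero
if $\cS$ is empty. Otherwise it equals $J(J^TW^{-1}J)^{-1}J^TW^{-1}$, where $J$ has
columns $u_j$, $j\in\cS$. In particular it is continuous in $W$.

\section{Theoretical results}\label{sec:theory}

\subsection{Separation of adequate models}
We first identify the limits of the $e$-values. Put
\[
\ell(\cS)=\BE D(\Pi^W_{\cS}T,[T]).
\]

\begin{Theorem}\label{thm:limit}
Assume (A1) and (B1)--(B4). For any $W_n$ as in Section~\ref{sec:evalues}:
\begin{enumerate}
\item if $\cM_n$ is strictly adequate, then $e_n(\cM_n)-\ell(\cS_n)\to0$;
\item if $\cM_n$ is separated, then $e_n(\cM_n)\to0$.
\end{enumerate}
\end{Theorem}

This contains part 1 of MC Theorem 4.1, and part 3 for separated models, without the
moment assumption made there.

\subsection{Derivation of algorithm}
The next result is the corrected form of MC Theorem 4.3.

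\begin{Theorem}\label{thm:rank}
Assume (A1)--(A2) and (B1)--(B5). Let $\cM_{1n}\prec\dots\prec\cM_{kn}$ be strictly
adequate, and let $\cM_{k+1,n},\dots,\cM_{Kn}$ be separated. Then \eqref{eq:rank}
holds for all large $n$, with all gaps bounded away from zero, in each of the
following cases.
\begin{enumerate}
\item[(a)] The $e$-values are adjusted.
\item[(b)] The $e$-values are plug-in, and $(V^{-1})_{st}=0$ whenever
$s\in\cS_{in}$ and $t\in\cS_{i+1,n}\setminus\cS_{in}$ for some $i<k$ and some $n$.
\end{enumerate}
The condition in (b) holds for every chain if $V$ is diagonal, and for every $V$ if
$k=1$.
\end{Theorem}

Now let $\theta_{0n}=\theta_0$ be fixed, and let $\mathbb M_0$ be the class of the
$2^p$ models whose constants are all zero. It contains the true model $\cM_0$, with
free set $\cS_0=\supp(\theta_0)$. It also contains the models $\cM_{-j}$, in which
every index except $j$ is free.

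\begin{Corollary}\label{cor:alg}
Assume (A1)--(A2) and (B1)--(B5). Use adjusted $e$-values, or use plug-in $e$-values
and let $V$ be diagonal. Then for all large $n$, the model $\cM_0$ is the unique
maximizer of $e_n$ over $\mathbb M_0$, and
\[
\cS_0=\{j:e_n(\cM_{-j})<e_n(\cM_*)\}.
\]
\end{Corollary}

\paragraph{Remark}
The proof in MC establishes the ordering for a spherical law, and then transports it
by the map $\theta\mapsto\theta_{0n}+V_n^{1/2}\theta/a_n$. The error is in this step.
The matrix $V_n^{1/2}$ need not commute with coordinate projections, so the
transported points need not be the plug-in estimates. Part 2 of MC Theorem 4.1, which
gives all adequate models the same limiting $e$-value, is also incorrect. Already for
$V=I_p$, the gaps in Theorem~\ref{thm:rank}(b) do not vanish.

\subsection{Sharpness of the conditions}
For general $V$, the behavior of the original selection rule is governed by
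\[
\kappa_j=(V)_{jj}(V^{-1})_{jj}=\|V^{1/2}u_j\|^2\,\|V^{-1/2}u_j\|^2.
\]
In \eqref{eq:lm} with centered predictors, this is the limiting variance inflation
factor of predictor $j$. By the Cauchy--Schwarz inequality $\kappa_j\ge1$, with
equality exactly when $Vu_j$ is a multiple of $u_j$.

\begin{Theorem}\label{thm:sharp}
Assume (A1), (B1)--(B5) and $p\ge2$, and use plug-in $e$-values.
\begin{enumerate}
\item There is a number $\kappa^*\in(1,\infty)$, depending only on $p$, $g$ and $D$,
with the following property. If $\theta_{0j}=0$, then for all large $n$,
\[
e_n(\cM_{-j})>e_n(\cM_*)\ \text{ if }\kappa_j<\kappa^*,\qquad
e_n(\cM_{-j})<e_n(\cM_*)\ \text{ if }\kappa_j>\kappa^*.
\]
\item If $D(z,[Z])$ is a convex function of $\|z\|^2$, then $\kappa^*\ge2$.
\item If $Z$ is standard normal, then for every $\kappa>1$ some depth in
Example~\ref{ex:depths} has $\kappa^*<\kappa$.
\end{enumerate}
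\end{Theorem}

To apply this, let $\hat\theta_{*n}\sim\cN(\theta_0,V/n)$, as for least squares with
standard normal errors and $X^TX=nV^{-1}$. Let $j$ be the only zero coordinate of
$\theta_0$, so that $\cM_{-j}=\cM_0$.

Given any depth, choosing $V$ with $\kappa_j>\kappa^*$ refutes MC Theorem 4.3 and
their Corollaries 4.1 and 4.2. Given any non-diagonal $V$, we can choose $j$ with
$\kappa_j>1$, and part 3 supplies a depth for which the ranking fails. Thus the
diagonal matrices are exactly those for which the plug-in ranking holds over all
depths, generators, true parameters and chains.

Part 2 shows that the original rule does tolerate moderate collinearity. For the three
named depths of Example~\ref{ex:depths}, it recovers $\cS_0$ for large $n$ whenever
every null predictor has $\kappa_j<2$.

\section{Conclusion}\label{sec:concl}
Asymptotically, a depth sees only the Mahalanobis length of an estimation error.
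Nested correct models are therefore ranked by size whenever passing to a submodel
projects that error orthogonally. The adjusted estimate always does so in the limit.
The plug-in estimate in general projects obliquely, and can lengthen the error.

Our results concern population $e$-values in fixed dimension. We have not treated the
boundary case $\kappa_j=\kappa^*$. Nor have we treated the bootstrap procedure of MC,
whose consistency proof relies on the uncorrected ranking.

\appendix
\section{Proofs of theoretical results}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The function $f=D(\cdot,[T])$ is continuous and vanishes at infinity by (B2) and
(B4), so it is bounded. Put $U_n=a_n(\hat\theta_{mn}-\theta_{0n})$. Then
$e_n(\cM_n)=\BE D(U_n,[T_n])$ by (B1), and (B3) gives
\[
|e_n(\cM_n)-\BE f(U_n)|\le\sup_x|D(x,[T_n])-f(x)|\to0.
\]

\emph{Part 1.} Here $L_n=\theta_{0n}+\BR^{\cS_n}$, so $U_n=\Pi^{W_n}_{\cS_n}T_n$. For
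each of the finitely many sets $\cS$, Slutsky's lemma gives
$\Pi^{W_n}_{\cS}T_n\leadsto\Pi^W_{\cS}T$. Hence $\BE f(U_n)-\ell(\cS_n)\to0$.

\emph{Part 2.} Since $\hat\theta_{mn}\in L_n$, we have
$\sum_j|U_{nj}|\ge a_n\delta_n$ at every sample point. This bound is non-random and
tends to infinity, so $\BE f(U_n)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The law of $Z$ is invariant under orthogonal maps. By (B1), $D(z,[Z])$ is therefore a
function $\varphi(\|z\|^2)$, and
\begin{equation}\label{eq:radial}
D(x,[T])=\varphi(\|x\|_V^2).
\end{equation}
The function $\varphi$ is non-negative, and strictly decreasing by (B5). So it is
positive, and $\ell(\cS)>0$ for all $\cS$.

Let $\cS\subsetneq\cS'$ be consecutive free sets in the chain, and put
$\Delta=(\Pi^W_{\cS'}-\Pi^W_{\cS})T$. This vector is $V$-orthogonal to $\BR^{\cS}$. In
case (a) this is because both $T-\Pi^V_{\cS}T$ and $T-\Pi^V_{\cS'}T$ are. In case (b)
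it follows from the condition on $V^{-1}$, because
$\Delta\in\BR^{\cS'\setminus\cS}$. Moreover $\Delta\ne0$ almost surely, since the two
projections differ and $T$ has a density. Thus
\[
\|\Pi^W_{\cS'}T\|_V^2=\|\Pi^W_{\cS}T\|_V^2+\|\Delta\|_V^2>\|\Pi^W_{\cS}T\|_V^2
\quad\text{almost surely.}
\]
Applying $\varphi$ and taking expectations gives $\ell(\cS)>\ell(\cS')$.

There are finitely many index sets, so the gaps in
$\ell(\cS_{1n})>\dots>\ell(\cS_{kn})>0$ are bounded below by a positive constant that
does not depend on $n$. Theorem~\ref{thm:limit} now gives \eqref{eq:rank}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
A model in the finite class $\mathbb M_0$ is strictly adequate if its free set
contains $\cS_0$, and is separated otherwise. By Theorem~\ref{thm:rank} with $k=1$,
both $\cM_0$ and $\cM_*$ eventually score higher than every separated model. These
include $\cM_{-j}$ for $j\in\cS_0$. For the remaining comparisons, apply the theorem to
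$\cM_0\prec\cM$ for each strictly adequate $\cM\ne\cM_0$, and to $\cM_{-j}\prec\cM_*$
for each $j\notin\cS_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Part 1.} Put $v=V^{-1/2}u_j$ and $w=V^{1/2}u_j$, so that $w^Tv=1$ and
$\|v\|^2\|w\|^2=\kappa_j$. By Theorem~\ref{thm:limit} and \eqref{eq:radial},
\[
e_n(\cM_*)\to e_0:=\BE\varphi(\|Z\|^2),\qquad
e_n(\cM_{-j})\to\BE\varphi(\|AZ\|^2),
\]
where $A=V^{-1/2}(I_p-u_ju_j^T)V^{1/2}=I_p-vw^T$. The symmetric matrix
\[
A^TA=I_p-vw^T-wv^T+\|v\|^2ww^T
\]
annihilates $v$, fixes every vector orthogonal to both $v$ and $w$, and has trace
$p-2+\kappa_j$. Its eigenvalues are therefore $\kappa_j$, $0$, and $p-2$ ones. Put
$R=\sum_{i\ge3}Z_i^2$. By orthogonal invariance of $[Z]$, the limit of
$e_n(\cM_{-j})$ is $F(\kappa_j)$, where
\[
F(\kappa)=\BE\varphi(\kappa Z_1^2+R).
\]
The function $\varphi$ is continuous and decreases strictly to $0$, and $Z_1,Z_2$ are
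almost surely non-zero. By bounded convergence, $F$ is continuous and decreases
strictly to $0$. Also $F(1)>e_0>0$. So $F(\kappa^*)=e_0$ for a unique
$\kappa^*\in(1,\infty)$, and this number has the stated property. Neither $F$ nor $e_0$
involves $V$.

\emph{Part 2.} Interchanging $Z_1$ and $Z_2$ preserves $[Z]$. By convexity of
$\varphi$,
\[
F(2)=\tfrac12\,\BE\bigl[\varphi(2Z_1^2+R)+\varphi(2Z_2^2+R)\bigr]\ge e_0.
\]

\emph{Part 3.} As $q\to\infty$, we have $\log P(\kappa Z_1^2>q)\sim-q/(2\kappa)$ and
$\log P(\|Z\|^2>q)\sim-q/2$. We can therefore fix $q$ with
$P(\kappa Z_1^2<q)<P(\|Z\|^2<q)$. In Example~\ref{ex:depths} take
$h(r)=\varphi_m(r^2)$, where $\varphi_m(s)=1/(1+(s/q)^m)$ and $m$ is a positive
integer. As $m\to\infty$, bounded convergence gives
\[
F(\kappa)\le\BE\varphi_m(\kappa Z_1^2)\to P(\kappa Z_1^2<q),\qquad
e_0\to P(\|Z\|^2<q).
\]
So for large $m$ we have $F(\kappa)<e_0$, that is, $\kappa^*<\kappa$.
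\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:empty}]
Suppose $D$ is such a depth, and fix $x\ne0$. For $\eta\in(0,1)$ and $\sigma\ge0$, put
\[
G_{\eta,\sigma}=(1-\eta)\,\cN(0,\sigma^2I_p)+\eta\,\cN(0,I_p)\in\cG.
\]
As $\sigma\downarrow0$, we have $G_{\eta,\sigma}\leadsto G_{\eta,0}$. By (B2) and (B3)
at $G_{\eta,0}$, there is $\sigma=\sigma(\eta)>0$ with
$|D(\sigma x,G_{\eta,\sigma})-D(0,G_{\eta,\sigma})|<\eta$. Rescaling by $1/\sigma$ and
using (B1) gives
\[
|D(x,H_\eta)-D(0,H_\eta)|<\eta,\qquad
H_\eta=(1-\eta)\,\cN(0,I_p)+\eta\,\cN(0,\sigma^{-2}I_p).
\]
As $\eta\downarrow0$, we have $H_\eta\leadsto\cN(0,I_p)$. Then (B3) gives
$D(x,\cN(0,I_p))=D(0,\cN(0,I_p))$, which contradicts (B5).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bai et~al.(2018)]{BFH18}
Bai, Z., Fujikoshi, Y., and Hu, J. (2018).
Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional
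multivariate linear regression. arXiv:1810.12609.

\bibitem[Cox and Wermuth(1990)]{CW90}
Cox, D.~R. and Wermuth, N. (1990).
An approximation to maximum likelihood estimates in reduced models.
\emph{Biometrika}, 77:747--761.

\bibitem[Lawless and Singhal(1978)]{LS78}
Lawless, J.~F. and Singhal, K. (1978).
Efficient screening of nonnormal regression models.
\emph{Biometrics}, 34:318--327.

\bibitem[Liu and Singh(1993)]{LiuSingh93}
Liu, R.~Y. and Singh, K. (1993).
A quality index based on data depth and multivariate rank tests.
\emph{J. Amer. Statist. Assoc.}, 88:252--260.

\bibitem[Majumdar et~al.(2018)]{MBMC18}
Majumdar, S., Basu, S., McGue, M., and Chatterjee, S. (2018).
Simultaneous selection of multiple important single nucleotide polymorphisms in
familial genome wide association studies data. arXiv:1802.01141.

\bibitem[Majumdar and Chatterjee(2017)]{MC17}
Majumdar, S. and Chatterjee, S. (2017).
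Fast and general best subset selection using data depth and resampling.
arXiv:1706.02429.

\bibitem[Majumdar and Chatterjee(2022)]{MC22}
Majumdar, S. and Chatterjee, S. (2022).
Feature selection using e-values.
\emph{Proceedings of the 39th International Conference on Machine Learning},
PMLR 162:14753--14773.

\bibitem[Nishii et~al.(1988)]{NBK88}
Nishii, R., Bai, Z.~D., and Krishnaiah, P.~R. (1988).
Strong consistency of the information criterion for model selection in multivariate
analysis. \emph{Hiroshima Math. J.}, 18:451--462.

\bibitem[Zuo and Serfling(2000a)]{ZS00a}
Zuo, Y. and Serfling, R. (2000a).
General notions of statistical depth function.
\emph{Ann. Statist.}, 28:461--482.

\bibitem[Zuo and Serfling(2000b)]{ZS00b}
Zuo, Y. and Serfling, R. (2000b).
Structural properties and convergence results for contours of sample statistical depth
functions. \emph{Ann. Statist.}, 28:483--499.

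\end{thebibliography}
\end{document}
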